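\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\supp}{\mathit{sp}}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\title{Counting Rank Reversals of Robust Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness of an itemset is the probability that it keeps a property, such
as being free or closed, when each transaction is retained with probability
$\alpha$. Tatti, Moerchen, and Calders showed that the resulting ranking stops
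depending on $\alpha$ near $1$. We ask how many times two itemsets can change
places before that. We construct two free itemsets of length $k$ that change
places $\Omega(k\log k)$ times, although their comparison involves only $2k$
counts. The example has $2^{O(k)}$ transactions and uses exponentially small
values of $\alpha$. Its counts are within a constant factor of each other and
its differences in robustness are at least $2^{-O(k)}$. Under these two
conditions the order $k\log k$ is optimal. Without them we prove an upper bound
of $(k\log n)^{O(1)}$ for $n$ transactions, where the degree and Descartes' rule
give only $\min(n,2^{k+1})$. With $2^k$ in place of $k$, all three bounds hold
for totally shattered itemsets, and the first two for non-derivable itemsets.
Closed itemsets behave differently: with $K$ items and at most $2^{3K}$
transactions, two of them can change places $2^{\Omega(K)}$ times.
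\end{abstract}

\noindent\textbf{Keywords:} robust itemsets, pattern ranking, free itemsets,
closed itemsets, real roots, Descartes' rule

\section{Introduction}\label{sec:intro}
Itemset mining usually returns far more patterns than anyone can read, so the
patterns have to be ranked. Tatti, Moerchen, and Calders~\cite{tmc} proposed
ranking them by \emph{robustness}. Each transaction is retained independently
with probability $\alpha$, and an itemset is scored by the probability that it
is still free, closed, non-derivable, or totally shattered.

The score has a parameter, and a central result of~\cite{tmc} removes it. The
difference between two scores is a polynomial in $\alpha$, so it changes sign
finitely many times, and the ranking is constant just below $1$. This ranking
is then used in place of all the others. The argument leaves open how many
changes it passes over. We call such a change a \emph{reversal}, and we study
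how many reversals one pair of itemsets can have.

For free itemsets there is a tempting answer. Write $q=1-\alpha$. A free itemset
of length $k$ has robustness $\prod_{i=1}^k(1-q^{s_i})$, where the
\emph{margins} $s_i$ count certain transactions. To first order this is
$1-\sum_i q^{s_i}$, and by Descartes' rule of signs two such expressions cross
fewer than $2k$ times. One might therefore hope to extend the lexicographic
comparison of margins in~\cite{tmc} to a rule for all $\alpha$, in which each
margin accounts for a bounded number of reversals.

We show that there is no such rule: two free itemsets of length $k$ can have
$\Omega(k\log k)$ reversals (Proposition~\ref{prop:lower}). The example has
exponentially many transactions and exponentially small $\alpha$. It is optimal
among examples whose margins are within a factor $k^{O(1)}$ of each other and
whose scores differ by at least $2^{-O(k)}$ between reversals
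(Proposition~\ref{prop:visible}).

This leaves room for exponentially many reversals with much smaller differences.
Our second main result excludes them. In every dataset with $n$ transactions,
two free itemsets of length at most $k$ have $(k\log n)^{O(1)}$ reversals
(Proposition~\ref{prop:upper}). This is polynomial in the number of bits needed
to write down the margins. For closed itemsets no bound polynomial in the number
of items and $\log n$ exists (Proposition~\ref{prop:closed}).
Table~\ref{tab:results} collects the bounds.

\begin{table}[ht]
\centering
\caption{Reversals of one pair of itemsets. Here $k$ is the length of the
itemsets, $n$ the number of transactions, and $K$ the number of items. The
restricted bound assumes nonzero margins within a factor $N^{O(1)}$ and
differences of at least $2^{-O(N)}$, where $N=k$ in the first row and $N=2^k$ in
the next two. The examples in these rows satisfy both assumptions.}
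\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
predicate & example & restricted upper bound & general upper bound\\
\midrule
free & $\Omega(k\log k)$ & $O(k\log k)$ & $(k\log n)^{O(1)}$\\
totally shattered & $\Omega(k2^k)$ & $O(k2^k)$ & $(2^k\log n)^{O(1)}$\\
non-derivable & $\Omega(k2^k)$ & $O(k2^k)$ & $n$ (degree)\\
closed & $2^{\Omega(K)}$, $n\le2^{3K}$ & -- & $n$ (degree)\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prel} gives
definitions and tools. We construct the main example in Section~\ref{sec:lower},
prove the general upper bound in Section~\ref{sec:upper}, and treat closed
itemsets in Section~\ref{sec:closed}. The remaining gaps are discussed in
Section~\ref{sec:discussion}.

\section{Related work and motivation}\label{sec:related}
The closest work is~\cite{tmc}. Besides the formulas that we use, it gives an
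explicit interval below $1$ in which two free or totally shattered itemsets
cannot reverse. Its experiments find few disagreements between the limiting
ranking and the rankings for $\alpha\ge0.1$. It does not count reversals, beyond
the bound that follows from the degree.

For closed itemsets, robustness at $\alpha=1/2$ is the stability index of
Kuznetsov~\cite{kuznetsov}; see~\cite{km}. Buzmakov, Kuznetsov, and
Napoli~\cite{bkn} avoid the parameter by ranking with an upper bound on
robustness. Crossings have also been studied for reliability polynomials of
networks~\cite{kelmans}. The robustness of a free itemset is the reliability of
a very simple network, a series of $k$ bundles of parallel edges. We count
crossings in terms of the number of bundles.

A second line of work bounds the real roots of sums of products of sparse
polynomials, the subject of Koiran's real $\tau$-conjecture~\cite{koiran}. Our
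problem concerns the difference of two products of binomials $1-q^s$. Descartes'
rule and the Wronskian bound of Koiran, Portier, and Tavenas~\cite{kpt} are both
exponential in the number of factors. We know of no earlier bound for this
family that is polynomial in the number of factors and the logarithm of the
degree, and of no earlier superlinear example. The function that plays the role
of a monomial here has Riemann's $\zeta$ in its Mellin transform. Schoenberg's
theory of totally positive functions~\cite{schoenberg} therefore suggests that
Descartes' rule fails for it, but does not say by how much.

Several of our tools are classical. Counting roots with Jensen's inequality is
standard for polynomials with restricted coefficients~\cite{bek}.
Lemma~\ref{lem:turan} is an elementary case of Tur\'an's power sum
method~\cite{turan}. Level sets of a polynomial are a familiar source of sets
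with equal power sums. Truncating the M\"obius series to invert $\zeta$
approximately comes from zero-density estimates~\cite[Chapter~9]{titchmarsh}.
In our setting the truncation succeeds because there are few margins.

\section{Robustness and reversals}\label{sec:prel}
In this section we define reversals and recall the facts that we need.

\subsection{Notation and definitions}
A dataset consists of $n\ge2$ transactions over $K$ items, and transactions may
repeat. The support $\supp(X)$ is the number of transactions containing the
itemset $X$. For a binary vector $v$ of length $\abs X$, let $\supp(X=v)$ be the
number of transactions whose restriction to $X$ is $v$.

An itemset is \emph{free} if no proper subset has the same support, and
\emph{closed} if no proper superset has. It is \emph{totally shattered} if
$\supp(X=v)>0$ for all $v$. It is \emph{non-derivable} if this holds for all $v$
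of even weight or for all $v$ of odd weight; this is equivalent to the usual
definition~\cite{cg,tmc}. Given one of these predicates, the robustness
$r(X;\alpha)$ is the probability that it holds after every transaction has been
independently retained with probability $\alpha$.

Throughout the paper we write
\[
  q=1-\alpha=e^{-u},\qquad
  o(X,V)=\prod_{v\in V}\bigl(1-q^{\supp(X=v)}\bigr).
\]
Let $V_1$, $V_e$, and $V_o$ be the sets of vectors with exactly one zero, with
even weight, and with odd weight. By~\cite[Section~3.3]{tmc},
\begin{equation}\label{eq:formulas}
r(X;\alpha)=
\begin{cases}
o(X,V_1) & \text{free},\\
o(X,V_e\cup V_o) & \text{totally shattered},\\
o(X,V_e)+o(X,V_o)-o(X,V_e\cup V_o) & \text{non-derivable},\\
\sum_{Z\supseteq X}(-1)^{\abs Z-\abs X}q^{\supp(X)-\supp(Z)} & \text{closed}.
\end{cases}
\end{equation}
In the first three cases, the \emph{margins} of $X$ are the counts $\supp(X=v)$
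that occur in the formula. An itemset of length $k$ has $N$ margins, where
\[
  N=k \ \text{ for free itemsets},\qquad
  N=2^k \ \text{ for the other two predicates}.
\]

\begin{definition}
Fix a predicate. We define $\rev(X,Y)$ to be the largest $R$ for which there are
$0<\alpha_0<\dots<\alpha_R<1$ such that the differences
$r(X;\alpha_i)-r(Y;\alpha_i)$ are nonzero and alternate in sign. We define
$\rev_\varepsilon(X,Y)$ in the same way, requiring every difference to have
absolute value at least $\varepsilon$. If there is no such sequence, the value
is $0$.
\end{definition}

\begin{example}
Let $X$ and $Y$ be free with margins $(1,6)$ and $(2,2)$. At $\alpha=0.1$ their
scores are about $0.047$ and $0.036$. At $\alpha=0.5$ they are about $0.49$ and
$0.56$. Hence $\rev(X,Y)\ge1$.
\end{example}

If an itemset does not satisfy the predicate in the full dataset, its robustness
is $0$ and there are no reversals. We exclude this case from now on. All
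constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute unless
we say otherwise.

\subsection{Counting zeros}
A bounded analytic function has few zeros near a point where it is not too
small. We use this in two forms.

\begin{lemma}\label{lem:jensen}
Let $f$ be analytic with $\abs f\le B$ in a domain $\mathcal D$.
\begin{enumerate}
\item[(i)] If $\mathcal D=\{\abs z<2\}$ and $\abs{v}\le1$, then $f$ has at most
$5\ln(B/\abs{f(v)})$ zeros with $\abs z\le1$.
\item[(ii)] If $\mathcal D$ is the sector $\{\abs{\arg z}<\pi/4\}$, $v>0$, and
$Q\ge1$, then $f$ has at most $Q^2\ln(B/\abs{f(v)})$ zeros in $[v/Q,Qv]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Dividing $f$ by the Blaschke factor of a zero $a$ preserves the bound $B$.
In~(i) the factor is $2(z-a)/(4-\bar az)$, and its modulus at $v$ is at most
$4/5$. In~(ii) it is $(z^2-a^2)/(z^2+a^2)$, and its modulus at $v$ is at most
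$1-Q^{-2}$.
\end{proof}

The next lemma supplies points where a function is not too small.

\begin{lemma}\label{lem:turan}
Let $E(x)=a_1+\sum_{i=2}^p a_ie^{\lambda_ix}$, where the $\lambda_i$ are real,
$\abs{\lambda_i}\ge\delta$, and $0<\delta\le1$. Then
$\abs{E(x)}\ge\abs{a_1}(\delta/3)^p$ for some $x\in\{1,\dots,p\}$.
\end{lemma}

\begin{proof}
Write $y\prod_{i\ge2}(y-e^{\lambda_i})/(1-e^{\lambda_i})=\sum_{x=1}^p b_xy^x$.
Then $\sum_x b_xE(x)=a_1$, and
$\sum_x\abs{b_x}\le\prod_{i\ge2}\coth(\abs{\lambda_i}/2)\le(3/\delta)^p$.
\end{proof}

\section{Constructing many reversals}\label{sec:lower}
In this section we give the superlinear example and show that it is optimal
among examples of its kind.

\subsection{The example}

\begin{proposition}\label{prop:lower}
There is a constant $C_0$ with the following property. Consider free, totally
shattered, or non-derivable itemsets, and let $k$ be large enough. There are a
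dataset with at most $2^{C_0N}$ transactions and two itemsets $X$, $Y$ of length
$k$ such that
\[
  \rev_\varepsilon(X,Y)=\Omega(N\log N)\quad\text{for}\quad
  \varepsilon=2^{-C_0N}.
\]
All nonzero margins of $X$ and $Y$ are within a factor $36$ of each other.
\end{proposition}

The main work is to choose the margins. We arrange that the logarithm of the
ratio of the two scores is a sum of dilated copies of one oscillating function.
The $j$th copy dominates on an interval of relative length about $1/j$, where it
oscillates about $N/j$ times. This holds for all $j$ up to about $\sqrt N$, and
the harmonic sum gives the logarithm.

\begin{lemma}\label{lem:margins}
For every large $N$ there are an integer $S=2^{\Theta(N)}$ and integers
$s_1,\dots,s_N$ and $t_1,\dots,t_N$ in $[S/6,6S]$ with $\sum s_i=\sum t_i$ such
that
\[
  \prod_i(1-q^{s_i})-\prod_i(1-q^{t_i})
\]
alternates in sign at $\Omega(N\log N)$ points of $(0,1)$ and has absolute value
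at least $2^{-O(N)}$ at each of them.
\end{lemma}

\begin{proof}
Assume first that $N=2m$. We begin with real margins and round them at the end.

\emph{Choosing the margins.} Let $T_m$ be the Chebyshev polynomial, so that
$T_m(\cosh h)=\cosh(mh)$. Let $a_1,\dots,a_N$ and $b_1,\dots,b_N$ be the roots of
\[
  z^m\bigl(T_m(4-z-1/z)+\tfrac12\bigr)\quad\text{and}\quad
  z^m\bigl(T_m(4-z-1/z)-\tfrac12\bigr),
\]
respectively. Since $T_m$ takes each of the values $\pm1/2$ at $m$ points of
$(-1,1)$, all roots satisfy $z+1/z\in(3,5)$. Hence they are real and lie in
$(1/5,5)$. The two polynomials differ only in the coefficient of $z^m$, so
$\sum a_i=\sum b_i$ and $\prod a_i=\prod b_i$. Define
\[
  \Phi(u)=\sum_i\ln(1-e^{-a_iu})-\sum_i\ln(1-e^{-b_iu}).
\]

\emph{Expanding $\Phi$.} We substitute Euler's product
\[
  1-e^{-z}=ze^{-z/2}\prod_{l\ge1}\Bigl(1+\frac{z^2}{(2\pi l)^2}\Bigr).
\]
The factors $ze^{-z/2}$ cancel, because the sums and the products of the roots
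agree. With $x_l=\ln(2\pi l/u)$ we obtain
\[
  \Phi(u)=2\sum_{l\ge1}\ln\Bigl|\prod_i
   \frac{\ii e^{x_l}-a_i}{\ii e^{x_l}-b_i}\Bigr|
  =2\sum_{l\ge1}\ln\Bigl|\frac{T_m(4-2\ii\sinh x_l)+1/2}
                              {T_m(4-2\ii\sinh x_l)-1/2}\Bigr|.
\]
Let $h(x)=\operatorname{arccosh}(4-2\ii\sinh x)$, with the principal branch, and
let $\Delta(x)=\Re h(x)-h(0)$. The identity
$2\cosh\Re h=\abs{\cosh h-1}+\abs{\cosh h+1}$ gives
\[
  2\cosh\Re h(x)=\sqrt{9+4\sinh^2x}+\sqrt{25+4\sinh^2x}.
\]
Thus $\Delta$ is smooth, even, and positive for $x\ne0$, with $\Delta''(0)>0$ and
$\Delta(x)/\abs x\to1$ as $\abs x\to\infty$. Consequently there are $c_1,c_2>0$
such that
\begin{equation}\label{eq:delta}
  c_1\min(x^2,\abs x)\le\Delta(x)\le c_2x^2 .
\end{equation}
Since $\Re h\ge h(0)>2$, expanding the logarithms gives
\begin{equation}\label{eq:waves}
  \Phi(u)=4\sum_{l\ge1}\Re\Bigl[e^{-mh(x_l)}\bigl(1+O(e^{-4m})\bigr)\Bigr].
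\end{equation}

\emph{One term dominates.} We have $h'(0)=-2\ii/\sqrt{15}$. Fix $\eta\in(0,1/4]$
so small that $\Im h'\le-1/4$ on $[-\eta,\eta]$ and $c_2\eta^2\le(c_1\ln2)/16$.
Given an integer $j\ge1$, consider
\[
  u=2\pi je^{-x},\qquad \abs x\le\eta/j .
\]
These intervals are disjoint for different $j$. On the $j$th interval
$x_l=\ln(l/j)+x$. If $d=\abs{l-j}\ge1$, then
\[
  \abs{x_l}\ge\ln(1+d/j)-\frac{\eta}{j}\ge\frac12\ln(1+d/j)
  \ge\max\Bigl(\frac1{4j},\frac{\ln(1+d)}{2j}\Bigr).
\]
By~\eqref{eq:delta}, $\Delta(x_l)\ge c_1\ln(1+d)/(8j^2)$, whereas
$\Delta(x_j)\le c_2\eta^2/j^2$. Writing $Q=m/j^2$, we get
\[
  \sum_{l\ne j}\frac{\abs{e^{-mh(x_l)}}}{\abs{e^{-mh(x_j)}}}
  \le 2\cdot2^{c_1Q/16}\sum_{d\ge1}(1+d)^{-c_1Q/8}.
\]
The right-hand side is at most $1/4$ when $Q\ge Q_0$, for a constant $Q_0$.

\emph{Counting the signs.} Let $j\le\sqrt{m/Q_0}$. Whenever $m\Im h(x)$ is a
multiple of $\pi$, the number $e^{-mh(x)}$ is real. By~\eqref{eq:waves},
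$\Phi(u)$ then has the same sign, and $\abs{\Phi(u)}\ge2^{-O(m)}$. As $x$ runs
through $[-\eta/j,\eta/j]$, the phase $m\Im h(x)$ decreases by at least
$m\eta/(2j)$. The number of sign changes between such points is therefore at
least
\[
  \sum_{j\le\sqrt{m/Q_0}}\Bigl(\frac{m\eta}{2\pi j}-2\Bigr)=\Omega(m\log m).
\]
All these points satisfy $4\le u=O(\sqrt m)$. In particular, every factor
$1-e^{-a_iu}$ or $1-e^{-b_iu}$ exceeds $1/2$. Hence the two products differ by at
least $2^{-N}\abs{\Phi(u)}\ge2^{-O(N)}$.

\emph{Rounding.} If $N$ is odd, we use the construction for $N-1$ and append
$a_N=b_N=1$. This multiplies the difference by $1-e^{-u}>1/2$. Now choose
integers $s_i$ and $t_i$ within $N$ of $Sa_i$ and $Sb_i$, with equal sums. This
is possible because $\sum a_i=\sum b_i$. At $q=e^{-u/S}$ each factor changes by
at most $uN/S$, so the difference changes by $O(N^3/S)$. Taking $S=2^{CN}$ with a
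large integer constant $C$ preserves all the signs and at least half of each
absolute value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $X=\{x_1,\dots,x_k\}$ and $Y=\{y_1,\dots,y_k\}$ be disjoint.

For free itemsets, apply Lemma~\ref{lem:margins} with $k$ margins. For each $i$,
take $s_i$ transactions that lack only $x_i$ and $t_i$ transactions that lack
only $y_i$. The margins of $X$ are the $s_i$, and those of $Y$ are the $t_i$.

For totally shattered itemsets, apply the lemma with $2^k$ margins and take
$\sum s_i=\sum t_i$ transactions. Fill the columns of $X$ so that the $i$th
binary vector occurs $s_i$ times, and the columns of $Y$ so that it occurs $t_i$
times.

For non-derivable itemsets, do the same with the $2^{k-1}$ vectors of even
weight. No vector of odd weight occurs, so~\eqref{eq:formulas} reduces to
$o(X,V_e)$.

In each case $r(X;\alpha)-r(Y;\alpha)$ is the difference in the lemma.
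\end{proof}

\subsection{Optimality for comparable margins}

\begin{proposition}\label{prop:visible}
Consider free, totally shattered, or non-derivable itemsets $X$, $Y$ of length
at most $k$. Assume that all their nonzero margins are within a factor $\rho$ of
each other. Then, for $0<\varepsilon\le1/2$ and $L=\ln(2N/\varepsilon)$,
\[
  \rev_\varepsilon(X,Y)=O\bigl((N+L)\ln(2\rho L)\bigr).
\]
\end{proposition}

\begin{proof}
Let the nonzero margins lie in $[s,\rho s]$, and let $f(u)$ be the difference of
the two scores. By~\eqref{eq:formulas}, $f$ is a signed sum of at most six
products, each with at most $N$ factors. It is entire, and $\abs f\le2^{O(N)}$
both for $\Re u\ge0$ and for $\abs u\le2/(\rho s)$.

The predicate can fail only if all transactions counted by some nonzero margin
are deleted. For $u\ge L/s$ this has probability at most
$Ne^{-L}=\varepsilon/2$, so $\abs{f(u)}<\varepsilon$. Cover $(0,L/s)$ by the
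interval $(0,1/(\rho s)]$ and by $O(\ln(2\rho L))$ intervals of the form
$[u,2u]$. If one of these contains a point with $\abs f\ge\varepsilon$, then it
contains $O(N+L)$ zeros by Lemma~\ref{lem:jensen}. It therefore contains
$O(N+L)$ points of any alternating sequence.
\end{proof}

For any fixed $C\ge C_0$, take $\varepsilon=2^{-CN}$ and $36\le\rho\le N^C$. The
two propositions show that the largest possible value of $\rev_\varepsilon$ is
$\Theta(N\log N)$, with constants depending on $C$.

\section{Bounding reversals in any dataset}\label{sec:upper}
In this section we drop both restrictions of Proposition~\ref{prop:visible}.

\begin{proposition}\label{prop:upper}
There is a constant $C$ such that the following holds for free and for totally
shattered itemsets. In every dataset with $n$ transactions, any two itemsets of
length at most $k$ satisfy $\rev(X,Y)=O\bigl((N\log n)^C\bigr)$.
\end{proposition}

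\subsection{Taking logarithms}
Let $\varphi(z)=-\ln(1-e^{-z})=\sum_{m\ge1}e^{-mz}/m$. After equal margins are
collected, the logarithm of the ratio of the two scores is
\[
  F(u)=\sum_{i=1}^p c_i\varphi(s_iu).
\]
Here $1\le s_1<\dots<s_p\le n$ are integers, the $c_i$ are nonzero integers, and
$W=\sum\abs{c_i}\le2N$. If $p=0$ there are no reversals, so we assume $p\ge1$. It
suffices to count the positive zeros of $F$. This is easy when $\alpha$ is not
small.

\begin{lemma}\label{lem:large}
For $0<\beta<1$, the function $F$ has at most $(2/\beta)\ln(2W/\beta)$ zeros with
$\beta\le\alpha<1$.
\end{lemma}

\begin{proof}
As a power series in $q$, the function $q^{-s_1}F$ has constant term $c_1$ and
coefficients bounded by $W$. It is at most $2W/\beta$ in absolute value on
$\abs q=1-\beta/2$. Jensen's inequality, together with $\abs{c_1}\ge1$ and
$\ln\frac{1-\beta/2}{1-\beta}\ge\beta/2$, bounds the number of zeros with
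$\abs q\le1-\beta$.
\end{proof}

For small $u$ we first remove the logarithmic singularity of $\varphi$. Define
\[
  \psi(z)=\Bigl(z\frac{d}{dz}\Bigr)^2\varphi(z)=-z\frac{d}{dz}\frac{z}{e^z-1},
  \qquad
  G(u)=\Bigl(u\frac{d}{du}\Bigr)^2F(u)=\sum_i c_i\psi(s_iu).
\]
By Rolle's theorem, $F$ has at most two more zeros than $G$ on any interval of
positive numbers. The function $\psi$ is analytic for $\abs z<2\pi$ and vanishes
at $0$. In the sector $\abs{\arg z}<\pi/4$ it is $O(e^{-\Re z/2})$, so
$\abs G=O(W)$ there. For $l\ge1$ its coefficient of $z^{2l}$ has absolute value
$4l\zeta(2l)(2\pi)^{-2l}\ge(2\pi)^{-2l}$.

For the rest of this section we put
\[
  \Lambda=\max\bigl(\Lambda_0,\,W\ln(3n)\bigr),
\]
where $\Lambda_0$ is a sufficiently large constant. Thus $p\le W\le\Lambda$ and
$(3n)^W\le e^\Lambda$.

\subsection{Every margin is detectable near its own scale}
The difficulty is that margins of many different sizes contribute to $G$ at the
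same $u$, and their contributions could cancel. The following key lemma limits
this cancellation.

\begin{lemma}\label{lem:key}
For every $j$ there is $v>0$ such that $\abs{\ln(s_jv)}=O(\ln\Lambda)$ and
$\abs{G(v)}\ge\exp(-\Lambda^{O(1)})$.
\end{lemma}

We work on a logarithmic scale and put a narrow bump at every margin. The values
of $G$ determine two sums of shifted copies of these bumps, one shifted to the
left and one to the right. We start from the highest bump near $s_j$, pick a
direction in which the nearby bumps are no higher, and recover that bump by
M\"obius inversion.

\begin{proof}
Put $t_i=-\ln s_i$, $a_i=c_i\sqrt{s_i}$, and $\kappa(t)=e^{-t/2}\psi(e^t)$. Then
\[
  g(t):=e^{-t/2}G(e^t)=\sum_i a_i\kappa(t-t_i).
\]
The $t_i$ are at least $1/n$ apart, $\abs{a_i}\ge1$, and
$\sum\abs{a_i}\le e^\Lambda$. Since $\kappa(t)=O(e^{-\abs t/2})$, we have
$\abs g=O(e^\Lambda)$. Set
\[
  L=\Lambda^{8},\qquad T=\Lambda^{52},\qquad M=\Lambda^{64},\qquad
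  \ell=\ln M+1,\qquad \delta=\frac1{3nT}.
\]
We call a quantity \emph{negligible} if it is $O(e^{-\Lambda^3})$. With
$\gamma(t)=e^{-T^2t^2}$, define
\[
  w(t)=\gamma(t+\delta)+\gamma(t-\delta)-2\cosh(\delta/2)\gamma(t),
  \qquad f(t)=\sum_i a_iw(t-t_i).
\]
The function $w$ is even, and
\begin{equation}\label{eq:tail}
  \abs{w(t)}\le5e^{-(T\abs t-1)^2}\quad\text{for }T\abs t\ge1.
\end{equation}
We use the transform $\hat w(z)=\int_{-\infty}^\infty w(t)e^{zt}\,dt$. It equals
\[
  \hat w(z)=\frac{2\sqrt\pi}{T}e^{z^2/(4T^2)}
            \bigl(\cosh(\delta z)-\cosh(\delta/2)\bigr),
\]
and so it vanishes at $z=\pm1/2$.

\emph{Step 1: a high bump.} The function $x\mapsto e^{x^2}f(t_j+x/T)$ is a sum of
$3p$ exponentials. Its constant term is $-2\cosh(\delta/2)a_j$, and its other
exponents have absolute value at least $2T\delta\ge1/(3n)$. By
Lemma~\ref{lem:turan}, for some $x\in\{1,\dots,3p\}$,
\[
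  \abs{f(t_j+x/T)}\ge e^{-9p^2}(9n)^{-3p}\ge e^{-10\Lambda^2}.
\]
Let $t^*$ maximize $\abs f$ on $[t_j-\ell,t_j+\ell]$, and write
$B=\abs{f(t^*)}\ge e^{-10\Lambda^2}$. Choose $\nu\in\{1,-1\}$ so that
$t^*+\nu\ell$ also lies in this interval. With $x_i=\nu(t_i-t^*)$ we have
\begin{equation}\label{eq:max}
  \Bigl|\sum_i a_iw(x-x_i)\Bigr|=\abs{f(t^*+\nu x)}\le B
  \quad\text{for }0\le x\le\ell .
\end{equation}
Define an operator $\mathcal S$ and a number $A$ by
\[
  (\mathcal Sf)(t)=\sum_{m\ge1}m^{-1/2}f(t+\nu\ln m),\qquad
  A=\sum_{d\le L}\mu(d)\,d^{-1/2}(\mathcal Sf)(t^*+\nu\ln d),
\]
where $\mu$ is the M\"obius function. Written out,
\begin{equation}\label{eq:A}
  A=\sum_i a_i\sum_{d\le L}\mu(d)\sum_{m\ge1}(dm)^{-1/2}w(\ln(dm)-x_i).
\end{equation}
In the next two steps we show that $\abs A\ge B/2$. Since $p\le\Lambda$, there is
$y\in[\ell-1,\ell]$ at distance at least $1/(4\Lambda)$ from every $x_i$. We call
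$i$ \emph{near} if $x_i<y$, and \emph{far} otherwise.

\emph{Step 2: far indices.} Let $i$ be far and $d\le L$. Put $P=e^{x_i}/d$, so
that $P\ge M/L=T\Lambda^4$. The innermost sum in~\eqref{eq:A} is
$d^{-1/2}\sum_m\omega(m)$, where $\omega(x)=x^{-1/2}w(\ln(x/P))$ for $x>0$.
Extended by $0$, the function $\omega$ is a Schwartz function, and its integral
is $\sqrt P\,\hat w(1/2)=0$.

We apply Poisson summation. In the Fourier integral with frequency $l\ne0$,
rotate the ray of integration by the angle $1/T$, towards the side on which
$e^{-2\pi\ii lx}$ decays. Each Gaussian grows by the factor $e$, and the
exponential has modulus at most $e^{-\abs{lx}/T}$. Summing over $l$ gives
\[
  \Bigl|\sum_m\omega(m)\Bigr|
  =O\Bigl(\int_0^\infty
     \frac{x^{-1/2}\,\bar\gamma(\ln(x/P))}{e^{x/T}-1}\,dx\Bigr),
\]
where $\bar\gamma(t)=\gamma(t-\delta)+\gamma(t)+\gamma(t+\delta)$. The range
$x\ge P/e$ contributes $O(Te^{-\Lambda^4/e})$. In the range $x<P/e$ we use
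$e^{x/T}-1\ge x/T$, which bounds the contribution by
$T\int_{-\infty}^{-1}e^{-t/2}\bar\gamma(t)\,dt=O(e^{-T})$. The sums over $i$ and
$d$ cost a factor of at most $Le^\Lambda$. Hence the far indices contribute a
negligible amount to $A$.

\emph{Step 3: near indices.} Let $f_0(x)=\sum_{i\text{ near}}a_iw(x-x_i)$. The
near indices contribute
\[
  \sum_{m\ge1}b_m\,m^{-1/2}f_0(\ln m),\qquad\text{where}\quad
  b_m=\sum_{d\mid m,\ d\le L}\mu(d).
\]
We have $b_1=1$ and $b_m=0$ for $1<m\le L$. The divisor bound gives
$\abs{b_m}=O(m^{1/4})$ for all $m$.

For $0\le x\le y$, the far terms in~\eqref{eq:max} are negligible
by~\eqref{eq:tail}. Thus $\abs{f_0}\le2B$ on $[0,y]$, and the term $m=1$ equals
$f(t^*)$ up to a negligible error.

Call $m>L$ \emph{active} if $\abs{\ln m-x_i}\le\Lambda^2/T$ for some near $i$.
Suppose that $m>L$ is not active. By~\eqref{eq:tail},
$\abs{f_0(\ln m)}\le5e^{\Lambda-(\Lambda^2-1)^2}$. If moreover $m>M^2$, then
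$\ln m-x_i\ge(\ln m)/3$ for all near $i$, and so
$\abs{f_0(\ln m)}\le e^\Lambda m^{-T}$. These two bounds show that the inactive
terms have a negligible sum.

An active $m$ satisfies $\ln m\le y$, so its term is $O(Bm^{-1/4})$. A near index
$i$ makes $O(1+e^{x_i}\Lambda^2/T)$ integers active. Each of them is at least
$\max(L,e^{x_i}/2)$, and $e^{x_i}\le eM$. The active terms therefore sum to
\[
  O\Bigl(Bp\bigl(L^{-1/4}+M^{3/4}\Lambda^2/T\bigr)\Bigr)=O(B/\Lambda).
\]
This proves that $\abs A\ge B/2$. By the definition of $A$, there is $t'$ such
that
\begin{equation}\label{eq:Sf}
  \abs{t'-t_j}\le\ell+\ln L\quad\text{and}\quad
  \abs{(\mathcal Sf)(t')}\ge B/(2L)\ge e^{-11\Lambda^2}.
\end{equation}

\emph{Step 4: returning to $G$.} The Mellin transform of $\varphi$ is
$\Gamma(s)\zeta(1+s)$. That of $\psi$ is therefore $s^2\Gamma(s)\zeta(1+s)$,
which by analytic continuation is valid for $\Re s>-1$. Hence
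\[
  \hat\kappa(z)=(z-\tfrac12)\,\Gamma(z+\tfrac12)\,\zeta(z+\tfrac12)
  \quad\text{for }\Re z>-\tfrac12 .
\]
For $\nu\Re z>1/2$, the transform of $\mathcal Sw$ is
$\hat w(z)\zeta(1/2+\nu z)$. This function is entire, since $\hat w$ cancels the
pole, and it decays rapidly in vertical strips. We may thus move its inversion
integral to the line $\Re z=0$. By the functional equation
$\zeta(1-s)=2(2\pi)^{-s}\cos(\pi s/2)\Gamma(s)\zeta(s)$~\cite{titchmarsh}, the
function equals $\hat\kappa(z)\hat\chi(z)$, where
\[
  \hat\chi(z)=\frac{\hat w(z)}{z-1/2}\times
  \begin{cases}
    1/\Gamma(z+\frac12) & \text{if }\nu=1,\\
    2(2\pi)^{-z-1/2}\cos\bigl(\frac\pi2(z+\frac12)\bigr) & \text{if }\nu=-1.
  \end{cases}
\]
Let $\chi$ be the inverse transform of $\hat\chi$. Then
$\mathcal Sw=\kappa*\chi$, and therefore $\mathcal Sf=g*\chi$.

In both cases $\hat\chi$ is entire, and for $z=\xi+\ii\tau$,
\[
  \abs{\hat\chi(z)}\le
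  \exp\Bigl(\frac{\xi^2-\tau^2}{4T^2}+O\bigl((1+\abs z)\ln(2+\abs z)\bigr)\Bigr).
\]
We compute $\chi(t)$ on the line $\xi=\pm T^2\ln T$, taking the sign of $t$. On
this line the $O$-term is at most $\tau^2/(8T^2)+O(T^2\ln^2T)$. This gives
\[
  \abs{\chi(t)}\le\exp\bigl(T^2\ln T\,(C_1\ln T-\abs t)\bigr)
\]
for a constant $C_1$. In the integral
$(\mathcal Sf)(t')=\int g(t'-t)\chi(t)\,dt$, the range $\abs t\ge(C_1+1)\ln T$ is
thus negligible. By~\eqref{eq:Sf}, some $t''$ within $(C_1+1)\ln T$ of $t'$
satisfies $\abs{g(t'')}\ge e^{-T^3}$. We have $\abs{t''-t_j}=O(\ln\Lambda)$ and
$t_j\ge-\Lambda$, so $v=e^{t''}$ proves the lemma.
\end{proof}

\subsection{Covering all scales}
It remains to treat the values of $u$ that are far from every $1/s_i$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By Lemma~\ref{lem:large}, $F$ has $O(\Lambda)$ zeros with $u\ge1$. Let
$u^*=\min(1,\Lambda^2/s_1)$. We count the zeros of $G$ in $(0,u^*)$ and the zeros
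of $F$ in $[u^*,1)$. Apart from $(0,1/n]$, each of these two ranges is covered by
$O(\Lambda)$ intervals $[u,2u]$, with $u\ge1/n$ taken from the range. There are
three cases.

\emph{Case 1: $u<u^*$, and $1<s_ju<\Lambda^2$ for some $j$.}
Lemma~\ref{lem:key} gives a point $v$ within a factor $\Lambda^{O(1)}$ of $u$
with $\abs{G(v)}\ge\exp(-\Lambda^{O(1)})$. By Lemma~\ref{lem:jensen}(ii), $G$ has
$\Lambda^{O(1)}$ zeros in $[u,2u]$.

\emph{Case 2: $u<u^*$, and there is no such $j$.} The set
$I=\{i: s_iu\le1\}$ is then nonempty. The function
$G_0(z)=\sum_{i\in I}c_i\psi(s_iuz)$ is analytic and $O(W)$ on $\abs z\le2$. By
the Vandermonde determinant, the integer $\sum_{i\in I}c_is_i^{2l}$ is nonzero
for some $1\le l\le p$. The coefficient of $z^{2l}$ in $G_0$ is thus at least
$(2\pi n)^{-2p}\ge e^{-4\Lambda}$ in absolute value, and Cauchy's estimate gives
\begin{equation}\label{eq:disc}
  \max_{\abs z\le1}\abs{G_0(z)}\ge e^{-4\Lambda}.
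\end{equation}
Apply the two-constants theorem to the disc $\abs z<2$ slit along $[1/2,1]$. It
gives a constant $\theta\in(0,1)$ such that the left-hand side
of~\eqref{eq:disc} is at most
$O(W)^{1-\theta}\max_{[1/2,1]}\abs{G_0}^\theta$. Hence
$\abs{G_0(z)}\ge e^{-O(\Lambda)}$ for some $z\in[1/2,1]$. The terms with
$i\notin I$ have $s_iu\ge\Lambda^2$ and add only $O(We^{-\Lambda^2/4})$. So
$\abs{G(uz)}\ge e^{-O(\Lambda)}$, and by Lemma~\ref{lem:jensen}(ii), $G$ has
$O(\Lambda)$ zeros in $[u,2u]$.

For $u=1/n$ the set $I$ contains all indices. Then~\eqref{eq:disc} and
Lemma~\ref{lem:jensen}(i) show that $G$ has $O(\Lambda)$ zeros in $(0,1/n]$.

\emph{Case 3: $u^*\le u<1$, so that $s_1u\ge\Lambda^2$.} Let
$H(z)=F(z)e^{s_1z}z/(1+z)$. From $\abs{\varphi(z)}\le e^{-\Re z}(1+1/\Re z)$ we
get $\abs H=O(W)$ in the sector. For $x\ge1$,
\[
  F(xu)e^{s_1xu}=\sum_i c_ie^{-(s_i-s_1)ux}+O(We^{-\Lambda^2}).
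\]
By Lemma~\ref{lem:turan} with $\delta=1/n$, the sum is at least
$(3n)^{-p}\ge e^{-\Lambda}$ in absolute value for some $x\in\{1,\dots,p\}$. Thus
$\abs{H(xu)}\ge e^{-3\Lambda}$. By Lemma~\ref{lem:jensen}(ii), $F$ has
$O(\Lambda^3)$ zeros in $[u,2u]$.

Summing over the intervals and applying Rolle's theorem, we find that $F$ has
$\Lambda^{O(1)}$ positive zeros. Since $\Lambda=O(N\log n)$, the proposition
follows.
\end{proof}

\section{Closed itemsets}\label{sec:closed}
In this section we show that Proposition~\ref{prop:upper} has no counterpart for
closed itemsets, even with the number of all items in place of $N$.

\begin{proposition}\label{prop:closed}
For every large $K$ there is a dataset with $K$ items and at most $2^{3K}$
transactions in which two closed itemsets of length $1$ have
$\Omega(2^{K/4}/K^{1/8})$ reversals.
\end{proposition}

We use a theorem of Jacob and Nazarov~\cite{jn}: for every large $d$ there is a
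polynomial of degree $d$ with coefficients $\pm1$ that has $\Omega(\sqrt d)$
distinct roots in $[0,1]$. We encode such a polynomial by changing one support at
a time, with the inclusion--exclusion device that underlies non-derivable
itemsets~\cite{cg}.

\begin{proof}
The items are $x$, $y$, and a set $J$ of $K-2$ others. Put
$l=\lfloor\abs J/2\rfloor$, $M=\binom{\abs J}{l}$, and $d=\lfloor\sqrt M\rfloor$,
and let $P$ be the polynomial of degree $d$ given by~\cite{jn}. The derivative
$P'$ takes both signs between consecutive roots of $P$. Hence $(1-q)P'(q)$
changes sign $\Omega(M^{1/4})$ times in $(0,1)$. Its coefficients are integers
that sum to $0$, and their absolute values sum to at most $d(d+1)\le2M$. We can
therefore write
\[
  (1-q)P'(q)=\sum_Iq^{e_I}-\sum_Iq^{e'_I},
\]
where $I$ runs over the $l$-subsets of $J$ and $e_I,e'_I\in\{0,\dots,d\}$.

For every $Z\subseteq J$, take
\[
  2Md-\sum_{I\supseteq Z}(-1)^{\abs I-\abs Z}e_I
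\]
copies of the transaction $\{x\}\cup Z$. Do the same for $\{y\}\cup Z$, using
$e'_I$. All multiplicities are positive, so $X=\{x\}$ and $Y=\{y\}$ are closed.
Summing over supersets gives
\[
  \supp(X\cup Z)=2Md\,2^{\abs J-\abs Z}-
  \begin{cases}e_Z&\text{if }\abs Z=l,\\0&\text{otherwise,}\end{cases}
\]
and similarly for $Y$. In particular, there are $Md\,2^K\le2^{3K}$ transactions.

In~\eqref{eq:formulas}, the itemsets that contain both $x$ and $y$ have support
$0$, and their terms cancel. The other terms agree for $X$ and $Y$ unless
$\abs Z=l$. With $E=2Md\,(2^{\abs J}-2^{\abs J-l})$ we obtain
\[
  r(X;\alpha)-r(Y;\alpha)=(-1)^lq^E(1-q)P'(q).
\]
Since $M=\Theta(2^K/\sqrt K)$, this proves the proposition.
\end{proof}

\section{Discussion}\label{sec:discussion}
Our examples are worst cases, and they do not contradict the experiments
of~\cite{tmc}. The reversals of Proposition~\ref{prop:lower} have exponentially
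small differences and occur at exponentially small $\alpha$. Some smallness is
necessary: by Lemma~\ref{lem:large}, two free itemsets of length $k\ge2$ reverse
only $O(\log k)$ times for $\alpha\ge0.1$. Small values of $\alpha$ do matter for
large data, however. Repeating every transaction $S$ times has the same effect
as multiplying $u$ by $S$.

Three questions remain open. First, the order $k\log k$ is proved optimal only
under the restrictions of Proposition~\ref{prop:visible}. The exponent in
Proposition~\ref{prop:upper} is large, and we have not tried to reduce it.
Second, we do not know whether the dependence on $\log n$ can be removed from
that proposition. Third, its proof needs the robustness to be a single product,
so it does not cover non-derivable itemsets.

\section{Summary}\label{sec:summary}
Two free itemsets of length $k$ can change places $\Omega(k\log k)$ times before
the parameter-free ranking takes over. This order is optimal when the margins
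are within a polynomial factor of each other and the differences are at least
$2^{-O(k)}$. In any dataset with $n$ transactions the number of reversals is at
most $(k\log n)^{O(1)}$. The same statements hold for totally shattered itemsets
with $2^k$ in place of $k$. For closed itemsets the number of reversals can be
exponential in $K+\log n$.

\end{document}
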